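# Label Leakage over Many Rounds of Split Learning: Constant-Competitive and Universally Optimal Unbiased Protection

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-party split learning, the party holding the labels returns a gradient for the same example in every epoch. We study how much must leak when the other party remembers all of these gradients and each perturbation is unbiased given the past.

First, suppose the label has a known prior on $K$ values, the adversary knows the gradient that each value would produce, and each round has a noise power budget. We give an online method whose whole transcript leaks at most 400 times the mutual information leaked by the best method that knows all the gradients in advance. The constant is independent of the number of rounds, the number of labels and the dimension. Symmetric noise, which includes all centered Gaussian noise, can lose a factor of order $K/\log K$.

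Second, suppose the gradients have arbitrary class-conditional laws, lie in a simplex, and do not depend on earlier noise. Among methods with no larger noise covariance, randomized rounding to the vertices exactly minimizes KL divergence and mutual information, for all such laws at once. On a full-dimensional gradient set, no other unbiased channel with nonsingular covariance has this property. For bounded gradients, Gaussian noise has it up to a dimension-free fourth-order error.

## 1 Introduction

Split learning lets two parties train one network on data whose columns are divided between them. Typically a platform holds user features and the lower layers, while an advertiser or a hospital holds the labels and the upper layers. For each example, the *label party* receives the output of the cut layer and returns the gradient of the loss with respect to it.

Li et al. [1] showed that this gradient can reveal a binary label almost perfectly. They asked which unbiased perturbation leaks least for a given amount of noise. Their answer, `Marvell`, minimizes the symmetrized KL divergence (sumKL) between the two classes. It treats a single gradient, isotropic Gaussian classes and Gaussian noise. They left open what happens when the adversary stores past gradients, and when there are more than two classes.

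Memory changes the problem. A method tuned for one round can fail completely in two (Section 3.3). Moreover, the best action in one round appears to depend on the future. Revealing part of a label now may be wasteful, or it may make every later round cheaper. We show that knowing the future is worth at most a constant factor, and under suitable covariance budgets is worth nothing. All results concern perturbations that are unbiased given the past. Our contributions are as follows.

1. **Noise power budgets** (Section 4.1). Against an adversary who knows the gradient each label would produce, we construct an online method, `Telescope`, for any known prior on a finite label set. Its total mutual information leakage is within a factor 400 of the offline optimum. If training adapts to its releases, the bound holds against every online method answering the same run.

2. **Noise covariance budgets** (Section 4.2). Suppose the gradients lie in a simplex and are unaffected by earlier noise. Then rounding to the vertices exactly minimizes sumKL among methods with no larger noise covariance, for every class-conditional law and horizon. We also prove a converse for channels with nonsingular covariance on full-dimensional gradient sets.

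3. **Gaussian noise** (Section 4.3). For bounded gradients in the same model and any fixed nonsingular covariance budgets, Gaussian noise is optimal up to a dimension-free error of fourth order in the gradient-to-noise ratio.

4. **Existing methods** (Section 5). Symmetric noise can be suboptimal by a factor of order $K/\log K$. On the other hand, a two-valued version of the `max_norm` heuristic of [1] is exactly optimal in the setting of item 2 when each gradient's line and norm budget are known.

## 2 Related Work

**Label protection.** Yang et al. [2] protect labels in split learning by randomizing along the difference of the two candidate gradients. Chua et al. [3] give tight worst-case rates for convex optimization under local label differential privacy (DP). Nikolov and Tang [4] prove near-optimality of Gaussian noise for offline unbiased mean estimation under DP. We instead compare the leakage of a whole transcript with the best possible leakage on the same instance.

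**Composition of mutual information.** The closest predecessor of `Telescope` is due to Zhu, Sridhar and Devadas [5], building on PAC privacy [6]. They calibrate Gaussian noise to the current posterior and prove that per-round information budgets add under adaptive queries. We also track the posterior. Their result is an upper bound for Gaussian mechanisms, which Proposition 1 shows can be far from optimal. We know of no earlier constant-factor comparison with all sequentially unbiased mechanisms.

Our proof uses three known ideas: debiasing by random truncation [7]; Zadik's area argument for Gaussian channels [8] (see also [9]), which we apply to Liu's fixed-marginal Gaussian width [10]; and the information bound of Russo and Zou [11].

**Extremal channels.** Randomized response is the *most* informative DP channel on a bit [12]. Theorems 2 and 3 concern the *least* informative unbiased channel. They parallel the existence [13] and impossibility [14] theorems for universally optimal DP mechanisms. Simplex rounding is a known gradient quantizer [15].

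Our comparison is in the "less noisy" order. Its description by $\chi^2$ divergence is due to Makur and Polyanskiy [16], and its tensorization for product channels appears in [17]. Nishiyama and Sason [18] showed that two-point laws minimize KL divergence between two scalar laws with given means and variances. We allow vector noise that depends on the past and on the secret. The replacement argument is Lindeberg's, as used for channel universality in [19].

## 3 Label Leakage over Many Rounds

### 3.1 Split Learning with Repeated Gradients

The label $Y$ takes one of $K\ge2$ values. It may be a class, a token sequence, or the vector of all training labels. In round $t=1,\dots,T$, the label party has a clean gradient $x_t\in\mathbb R^d$ and releases $Z_t$. Let $\omega$ denote the hidden state, which includes $Y$. A method is **sequentially unbiased** if
$$\mathbb E[Z_t\mid\omega,Z_{<t}]=x_t\qquad\text{for all }t.$$

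The errors are then martingale differences, as standard analyses of stochastic gradient descent require. All methods in [1] have this property. The noise may otherwise depend on $\omega$ and on the past in any way. The definition excludes randomizing a label once and reusing it, since that error never averages out.

### 3.2 Threat Models and Privacy Quantification

The adversary follows the protocol, knows the protection method and stores every release. Logarithms are natural.

**White-box adversary.** Here $x_t=g_t(Y)$ for a public *table* $g_t:\{1,\dots,K\}\to\mathbb R^d$. The label has a known prior $\mu$ with full support. Tables may be fixed in advance, or computed from earlier rounds and a public seed independent of $Y$.

This covers a known top model that is frozen or is itself trained on released gradients. A top model trained on clean labels is covered by letting $Y$ be the whole label vector. Leakage is the mutual information between $Y$ and the transcript. Utility is the noise power constraint of [1], imposed in each round:
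$$\mathbb E\|Z_t-x_t\|^2\le P_t,\qquad P_t>0.\tag{1}$$

**Population-level adversary.** As in [1], this adversary need only know the class-conditional laws, now of the whole sequence $x_{1:T}$. These laws are arbitrary. We assume that $x_{1:T}$ is a function of $\omega$, so earlier noise does not change it.

For two laws $\pi_1,\pi_0$ of $\omega$, let $\mathrm{KL}(Z)$ be the divergence from the law of $Z_{1:T}$ under $\pi_1$ to its law under $\pi_0$. SumKL adds the two directions. The *leak AUC* is the largest ROC area of any scoring function of the transcript, with ties counted as one half. Side information about $\omega$ is handled by conditioning on it.

Utility is now an upper bound on the noise covariance. A smaller covariance is exactly what makes the backpropagated gradient no noisier for every Jacobian of the lower layers.

### 3.3 An Attack Using Stale Gradients

Take the Gaussian model of [1] with $d\ge2$ and unequal class variances. `Marvell` adds noise orthogonal to the mean difference $\Delta g$ only to the class with smaller variance. Suppose that this noise is nonzero and that the same gradient is sent twice. Then $Z_1-Z_2$ is parallel to $\Delta g$ for one class, and almost surely not parallel for the other. The leak AUC of the pair is 1, however small it is for each release.

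## 4 Label Leakage Protection Methods

### 4.1 A Constant-Competitive Method: `Telescope`

We first consider the white-box adversary. The method observes the clean gradient through Gaussian noise of random precision, and then removes the bias of the posterior mean.

**One round.** The inputs are the table $g=g_t$, a level $a=a_t>0$, and the current posterior $\nu=\nu_t$. Initially $\nu_1=\mu$.

1. Draw $D\in\{0,1,2,\dots\}$ with $\Pr(D\ge k)=2^{-k}$.
2. For $k=0,\dots,D$, draw $\xi_k=c_k a\,g(Y)+N_k$. The $N_k$ are independent standard Gaussian vectors, $c_0=1$, and $c_k=\sqrt3\cdot2^{k-1}$ for $k\ge1$.
3. Let $m_k$ be the posterior mean of $g(Y)$ given $\xi_0,\dots,\xi_k$, under the prior $\nu$.
4. Release
$$Z_t=m_0+\sum_{k=1}^{D}2^k(m_k-m_{k-1}).$$
5. Let $\nu_{t+1}$ be the posterior given $O_t=(D,\xi_0,\dots,\xi_D)$.

Given $a$, a round takes two Gaussian vectors and $O(Kd)$ operations on average.

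**Choosing the level.** Let $e_{\nu,g}(s)$ be the minimum mean squared error for estimating $g(Y)$ from $s\,g(Y)+N$, where $Y\sim\nu$ and $N$ is standard Gaussian. Put
$$V_{\nu,g}(a)=\sum_{k\ge0}2^k e_{\nu,g}(2^ka).$$
Choose the number $a_t$ so that $\mathbb E\,V_{\nu_t,g_t}(a_t)=P_t$. The expectation is over the earlier rounds and does not use the realized label. If $g_t$ is almost surely a constant table, release that constant, let $O_t$ be empty and set $a_t=0$.

Let $O_0$ be the public seed and put $L=I(Y;O_{0:T})$. The releases and tables are functions of $O_{0:T}$, so $L$ bounds their leakage.

**Theorem 1.** *In the white-box model, for all $K,d,T,\mu$ and budgets, `Telescope` is sequentially unbiased and satisfies (1). It uses no information about later tables or budgets. Moreover:*

*(a) Suppose the tables are fixed in advance. Every sequentially unbiased $Z'$ satisfying (1), even one designed with knowledge of all $T$ tables, obeys*
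$$I(Y;Z_{1:T})\le L\le400\,I(Y;Z'_{1:T}).$$

*(b) Suppose $g_t$ is a function of $O_{<t}$. Let a rival draw $Z'_t$ from any kernel of $(Y,g_{1:t},Z'_{<t})$ that has mean $g_t(Y)$, and suppose it satisfies (1). Then*
$$L\le400\sum_{t=1}^T I(Y;Z'_t\mid g_{1:t},Z'_{<t}).$$

The proof is in Appendix A.1. In (b), the rival answers the run produced by `Telescope` and is not charged for what the tables reveal. We do not compare two different training trajectories.

The key fact is that the channel from $Y$ to $O_t$ does not involve the prior, yet it is nearly optimal for *every* prior (Lemma 2). In particular, it is nearly optimal for the posterior that the rival's earlier releases create. Whatever the rival gains by revealing information early, this channel gains too.

### 4.2 A Universally Optimal Method: Simplex Rounding

We now turn to the population-level adversary. Suppose $x_t$ lies in a fixed simplex with vertices $v_{t,0},\dots,v_{t,d}$. Let $\lambda_{t,0},\dots,\lambda_{t,d}$ be its barycentric coordinates, which are affine functions on $\mathbb R^d$.

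*Simplex rounding* releases $R_t=v_{t,j}$ with probability $\lambda_{t,j}(x_t)$, independently across rounds given $\omega$. It is unbiased, with covariance
$$C_t(x)=\sum_j\lambda_{t,j}(x)(v_{t,j}-x)(v_{t,j}-x)^\top .$$
For $d=1$ and vertices $\pm B$, the covariance constraint below simply bounds the conditional second moment of $Z_t$ by $B^2$.

Every real statistic $f$ of $R_{1:T}$ has an extension that is affine in each argument:
$$F(z_1,\dots,z_T)=\sum_{j_1,\dots,j_T}f(v_{1,j_1},\dots,v_{T,j_T})\prod_t\lambda_{t,j_t}(z_t).$$

**Theorem 2.** *Let $x_t(\omega)$ lie in the $t$-th simplex. Let $Z$ be sequentially unbiased with $\operatorname{Cov}(Z_t\mid\omega,Z_{<t})\preceq C_t(x_t)$ for all $t$.*

*(a) For every $f$ and $\omega$,*
$$\mathbb E[F(Z)\mid\omega]=\mathbb E[f(R)\mid\omega],\qquad \operatorname{Var}[F(Z)\mid\omega]\le\operatorname{Var}[f(R)\mid\omega].$$

*(b) For all laws $\pi_1,\pi_0$ of $\omega$, we have $\mathrm{KL}(Z)\ge\mathrm{KL}(R)$. The same holds for sumKL and for Rényi divergences of order in $(0,1)$.*

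*(c) For every law of $\omega$ and every finite-valued secret $U=U(\omega)$, we have $I(U;Z_{1:T})\ge I(U;R_{1:T})$.*

The proof is in Appendix A.2. Part (a) converts any attack on rounding into one attack that works against all these methods, with no larger squared error. Part (b) says that neither memory nor knowledge of the class-conditional laws can improve on rounding.

**Corollary 1.** *In Theorem 2, let the label be binary. Let $\beta=\sum_r\sqrt{p(r)q(r)}$, where $p,q$ are the class-conditional laws of $R_{1:T}$. The infimum $A^*$ of the leak AUC over the methods in that theorem satisfies*
$$1-\tfrac12\beta^2\le A^*\le\tfrac12+\tfrac12\sqrt{1-\beta^4}.$$

For binary labels and public tables, we can also allow training to react to the noise.

**Corollary 2.** *Let $Y\in\{0,1\}$. Let the tables be functions of the seed and earlier releases, with $\Delta_t=g_t(1)-g_t(0)\ne0$. Consider methods that, given the label, the seed and the past, are unbiased with noise power at most $s\|\Delta_t\|^2$, where $s>0$. Put $\gamma=(1+4s)^{-1/2}$. The least sumKL of the transcript, including the seed, is exactly*
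$$2T\gamma\log\frac{1+\gamma}{1-\gamma}.$$
*Every such method has leak AUC at least $1-\frac12(1-\gamma^2)^T$.*

Thus stale gradients defeat every such method after $O(1+s)$ epochs. The next theorem, proved in Appendix A.3, shows that the simplex in Theorem 2 is forced.

**Theorem 3.** *Let $\mathcal X$ affinely span $\mathbb R^d$. Let $(W_x)_{x\in\mathcal X}$ be a channel with mean $x$ and invertible covariance $C(x)$. Suppose that*
$$\mathrm{KL}(\pi W\|\pi'W)\le\mathrm{KL}(\pi W'\|\pi'W')$$
*for all finitely supported laws $\pi,\pi'$ on $\mathcal X$ and all unbiased channels $W'$ with covariance at most $C(x)$. Then $W$ is rounding to the vertices of a simplex.*

### 4.3 Gaussian Noise and Approximate Unbiasedness

In high dimension, a simplex containing the gradients may be large. Gaussian noise gives an approximate version of Theorem 2 with no dependence on $d$. Write $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$.

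**Theorem 4.** *Fix matrices $\Sigma_t\succ0$ and centers $u_t$, and suppose $\|x_t(\omega)-u_t\|_{\Sigma_t}\le r_t$. Let $G_t=x_t+\mathcal N(0,\Sigma_t)$, with independent noise. Suppose that, almost surely,*
$$\operatorname{Cov}(Z_t\mid\omega,Z_{<t})\preceq\Sigma_t,\qquad \big\|\mathbb E[Z_t\mid\omega,Z_{<t}]-x_t\big\|_{\Sigma_t}\le b_t,$$
*for constants $b_t\ge0$. Then for all $\pi_1,\pi_0$,*
$$\mathrm{KL}(Z)\ge\mathrm{KL}(G)-\sum_t(9r_t^4+4r_tb_t).$$
*The same bound holds for mutual information with any finite-valued secret.*

The proof is in Appendix A.4, which also shows that the order $r_t^4$ is sharp. For unbiased methods, the error vanishes when $\sum_t r_t^2$ stays bounded and $\max_t r_t\to0$. The bias term covers feedback from training, provided the actual gradient stays within $b_t$ of a reference sequence determined by $\omega$.

## 5 Comparison with Existing Methods

**Symmetric noise.** Isotropic Gaussian noise, `Marvell`, `max_norm` and the mechanism of [5] all add noise that is symmetric about zero given the label. This is costly even in one round. Consider the one-hot table $g(y)=\mathbf e_y$. Up to a known shift and sign, it is the cross-entropy gradient at the logits.

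**Proposition 1.** *Let $K\ge32$, let $Y$ be uniform, and take $g(y)=\mathbf e_y$, $T=1$ and $P_1=K/16-1$. Every method satisfying (1) whose noise is symmetric given $Y$ leaks at least $\log2$. `Telescope` leaks $O((\log K)/K)$.*

The proof is in Appendix A.5.

**The `max_norm` heuristic.** This method adds Gaussian noise along the gradient's own line, until the second moment equals a common value $B_t^2$. Li et al. found that it performs well, but had no theoretical justification for it. Replacing its Gaussian multiplier by a two-valued one gives an optimal method.

**Corollary 3.** *In the population-level model, suppose the adversary also knows a number $B_t\ge\|x_t\|$ and a unit vector $w_t$ whose span contains $x_t$. Consider sequentially unbiased methods with $\mathbb E[\|Z_t\|^2\mid\omega,Z_{<t}]\le B_t^2$. Rounding to $\pm B_tw_t$ minimizes sumKL and mutual information among them, conditionally on this side information.*

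## 6 Conclusion

We studied sequentially unbiased label protection against an adversary with memory, for any finite label set. With public tables, a known prior and power budgets, one online method is within a constant factor of the offline optimum. With a fixed gradient sequence in a simplex and the corresponding covariance budgets, rounding is exactly optimal for every class-conditional law.

**Open questions and future work.** Mutual information is an average guarantee. `Telescope` occasionally reveals a label almost completely, and it is not differentially private. Its running time is linear in $K$, which is prohibitive when $Y$ is a whole label vector. We have not optimized the constant or run experiments. The exact minimum leak AUC remains open. So does the optimum under power budgets against a population-level adversary when $d>1$.

## References

[1] O. Li, J. Sun, X. Yang, W. Gao, H. Zhang, J. Xie, V. Smith, C. Wang. Label leakage and protection in two-party split learning. arXiv:2102.08504; ICLR 2022.

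[2] X. Yang, J. Sun, Y. Yao, J. Xie, C. Wang. Differentially private label protection in split learning. Preprint, 2022.

[3] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, C. Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200.

[4] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[5] X. Zhu, M. Sridhar, S. Devadas. Private prediction via PAC privacy. arXiv:2601.14033.

[6] H. Xiao, S. Devadas. PAC privacy: automatic privacy measurement and control of data processing. CRYPTO 2023.

[7] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[8] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

[9] R. Pathak, N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

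[10] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[11] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[12] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[13] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[14] H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS 2010.

[15] V. Gandikota, D. Kane, R. K. Maity, A. Mazumdar. vqSGD: vector quantized stochastic gradient descent. AISTATS 2021.

[16] A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. IEEE Trans. Inf. Theory, 2018.

[17] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

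[18] T. Nishiyama, I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. Entropy, 2020.

[19] F. Krzakala, J. Xu, L. Zdeborová. Mutual information in rank-one matrix estimation. ITW 2016.

[20] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[21] S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.

## A Appendix

### A.1 Proof of Theorem 1

Fix a prior $\nu$ and a table $g$, and put $X=g(Y)$. Write $e=e_{\nu,g}$, $V=V_{\nu,g}(a)$ and $i(s)=I(Y;sX+N)$. We use three standard facts.

- The function $e$ is continuous and nonincreasing, and $i(s)=\int_0^s u\,e(u)\,du$ [20]. Hence
$$\tfrac12s^2e(s)\le i(s)\le\log K.\tag{2}$$
- Independent Gaussian observations of $X$ with amplitudes $s_1,s_2$ are equivalent to one with amplitude $\sqrt{s_1^2+s_2^2}$.
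- If $A$ and $B$ are independent given $Y$, then $I(Y;A\mid B)\le I(Y;A)$.

Let $\Lambda_{\nu,g}(a)=I(Y;O)$, where $O$ is the observation made in one round.

**Lemma 1.** *One round satisfies $\mathbb E[Z\mid Y]=X$ and $\mathbb E\|Z-X\|^2=V$. Moreover,*
$$\tfrac38a^2V\le\Lambda_{\nu,g}(a)\le i(a)+\tfrac34a^2V.\tag{3}$$

*Proof.* Generate $\xi_k$ for all $k$, independently of $D$. Since $\sum_{l\le k}c_l^2=4^k$, the error of $m_k$ is $e_k:=e(2^ka)$. By (2), $e_k\le2\log K/(4^ka^2)$.

Thus $m_k\to X$ and $\sum_k\mathbb E\|m_k-m_{k-1}\|<\infty$. Both statements remain true conditionally on any label of positive probability. Each weight $2^k\mathbf 1_{D\ge k}$ has mean 1, so Fubini's theorem gives unbiasedness.

Next,
$$Z-X=\sum_{k\ge1}(2^k\mathbf 1_{D\ge k}-1)(m_k-m_{k-1}).$$
The martingale increments are orthogonal and independent of $D$. Therefore
$$\mathbb E\|Z-X\|^2=\sum_{k\ge1}(2^k-1)(e_{k-1}-e_k)=\sum_{k\ge0}2^ke_k=V.$$

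Finally,
$$\Lambda_{\nu,g}(a)=\mathbb E\,i(2^Da)=i(a)+\sum_{k\ge1}2^{-k}\big[i(2^ka)-i(2^{k-1}a)\big].$$
The $k$-th summand lies between $\frac38 2^ka^2e_k$ and $\frac38 2^ka^2e_{k-1}$. Together with $i(a)\ge a^2e_0/2$, this gives (3). ∎

**Lemma 2.** *Let $Z'$ be any channel with $\mathbb E[Z'\mid Y]=X$. Put $j=I(Y;Z')$ and $v=\mathbb E\|Z'-X\|^2<\infty$. For every prior, every $a>0$ and every integer $n\ge1$,*
$$\Lambda_{\nu,g}(a)\le\frac{17}{2}\,nj+\frac{17}{4n}\,a^2v.$$

*Proof.* The average of $n$ conditionally independent copies of $Z'$ has information at most $nj$ and noise power $v/n$. So it suffices to treat $n=1$. Put $b=a^2v$.

*Step 1: the first observation.* Take $\xi=aX+N$ independent of $Z'$ given $Y$. Using $\mathcal N(aZ',I)$ as a reference law,
$$i(a)\le j+I(Y;\xi\mid Z')\le j+b/2.\tag{4}$$
By (2), $a^2e(a)\le2j+b$.

*Step 2: an area bound.* We show that, for every prior,
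$$\int_0^\infty e(s)\,ds\le2\sqrt{2j\,(v+e(0))}.\tag{5}$$
Following the area argument of [8], define
$$h(s)=\max\ \mathbb E\Big[\langle N,X'\rangle-\tfrac s2\|X-X'\|^2\Big].$$
The maximum is over couplings of $(Y,N)$ with a label $Y'\sim\nu$, and $X'=g(Y')$. It is attained by compactness. Taking $Y'=Y$ shows that $h(s)\ge0$.

Since $X'$ and $X$ have the same law, the objective equals $\mathbb E\langle sX+N,X'\rangle-s\,\mathbb E\|X\|^2$. A maximizing $Y'$ can therefore be drawn from $sX+N$ and independent randomness. It then satisfies $\mathbb E\|X-X'\|^2\ge e(s)$.

Using this coupling at $s'<s$ gives
$$h(s')\ge h(s)+\tfrac12(s-s')e(s).$$
Summing over fine partitions yields $\int_0^\infty e\le2h(0)$.

Now take the maximizer at $s=0$, and pass $Y'$ through the given channel to obtain $Z''$. Unbiasedness gives
$$h(0)=\mathbb E\langle N,Z''-\mathbb EX\rangle\le\sqrt{\mathbb E\|\mathbb E[N\mid Z'']\|^2}\,\sqrt{v+e(0)}.$$
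A law with mean $m$ has KL divergence at least $\|m\|^2/2$ from the standard Gaussian. Hence $\mathbb E\|\mathbb E[N\mid Z'']\|^2\le2I(N;Z'')\le2j$. This proves (5).

*Step 3: conditioning.* Apply (5) to the posterior given $\xi$, under which $Z'$ is still unbiased. Average over $\xi$, using Cauchy–Schwarz and $I(Y;Z'\mid\xi)\le j$:
$$\int_0^\infty e\big(\sqrt{a^2+s^2}\big)\,ds\le2\sqrt{2j\,(v+e(a))}.$$
By monotonicity, the left side is at least
$$\int_a^\infty e(s)\,ds\ge\sum_{k\ge1}2^{k-1}a\,e(2^ka)=\tfrac a2\big(V-e(a)\big).$$
Combining this with $a^2e(a)\le2j+b$,
$$a^2V\le2j+b+8\sqrt{j(j+b)}\le10j+5b.$$
Now (3) and (4) give $\Lambda_{\nu,g}(a)\le\frac{17}2j+\frac{17}4b$. ∎

*Proof of Theorem 1.* By (2), the series for $\mathbb E\,V_{\nu_t,g_t}(a)$ is dominated term by term by $2^{1-k}a^{-2}\log K$. It is therefore continuous in $a>0$ and tends to 0 as $a\to\infty$. Every $\nu_t$ has full support, so it tends to infinity as $a\to0$ unless the table is almost surely constant. Thus $a_t$ exists.

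Lemma 1, applied given $O_{<t}$, proves sequential unbiasedness and (1). The chain rule and (3) give
$$L=\sum_t\mathbb E\,\Lambda_{\nu_t,g_t}(a_t)\ge\tfrac38\sum_ta_t^2P_t.\tag{6}$$

Part (a) is the case of (b) with deterministic tables, so we prove (b). Run the rival alongside `Telescope`, with separate randomness. Put
$$\mathcal F_t=(O_{<t},Z'_{<t}),\qquad j_t=I(Y;Z'_t\mid\mathcal F_t).$$
Given $(Y,g_{1:t},Z'_{<t})$, the release $Z'_t$ is independent of $O_{<t}$. Hence
$$j_t\le I(Y;Z'_t\mid g_{1:t},Z'_{<t}).\tag{7}$$

Condition on $\mathcal F_t$. This changes the prior of $Y$, but $O_t$ is still the output of the channel with table $g_t$ and level $a_t$. The rival is still unbiased. Apply Lemma 2 with $n=23$ and average:
$$I(Y;O_t\mid\mathcal F_t)\le\tfrac{391}{2}\,j_t+\tfrac{17}{92}\,a_t^2P_t.$$

The variables $O_t$ and $Z'_t$ are independent given $(Y,\mathcal F_t)$. Therefore
$$L\le I(Y;O_{0:T},Z'_{1:T})\le\sum_t\big[j_t+I(Y;O_t\mid\mathcal F_t)\big]\le\tfrac{393}{2}\sum_tj_t+\tfrac{17}{92}\sum_ta_t^2P_t.$$
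By (6), the last term is at most $\frac{34}{69}L\le L/2$. Since $L\le\log K$ is finite, we obtain $L\le393\sum_tj_t$. Now apply (7). ∎

### A.2 Proof of Theorem 2 and Its Corollaries

*Part (a).* Fix $\omega$, and take $R$ independent of $Z$. Define
$$F_t=F(Z_1,\dots,Z_t,R_{t+1},\dots,R_T),$$
so that $F_0=f(R)$ and $F_T=F(Z)$.

Condition on $(Z_{<t},R_{>t})$. Then $F$ is an affine function of its $t$-th argument. Both $Z_t$ and $R_t$ have conditional mean $x_t$, and the covariance of $Z_t$ is no larger. Hence $F_t$ and $F_{t-1}$ have the same conditional mean, and $F_t$ has no larger conditional second moment. Induction from the bounded variable $F_0$ proves both square integrability and the claim.

*Part (b).* For densities $p,q$ and $0<\theta<1$, put
$$M_\theta=(1-\theta)p+\theta q,\qquad H_\theta=\int\frac{pq}{M_\theta}.$$
Draw a bit equal to 1 with probability $1-\theta$, and draw $\omega$ from $\pi_1$ or $\pi_0$ accordingly. If $p,q$ are the two laws of a transcript, the minimum mean squared error for this bit is $\theta(1-\theta)H_\theta$.

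Apply (a) with $f$ equal to the posterior mean of the bit given $R$. Then $F(Z)$ has no larger squared error than $f(R)$. Thus $H_\theta(Z)\le H_\theta(R)$ for every $\theta$.

Direct algebra gives $1-H_\theta=\theta(1-\theta)\int(p-q)^2/M_\theta$. Integrating pointwise in $\theta$ gives the classical identities
$$\mathrm{KL}(p\|q)=\int_0^1\theta\int\frac{(p-q)^2}{M_\theta}\,d\theta=\int_0^1\frac{1-H_\theta}{1-\theta}\,d\theta,\tag{8}$$
$$\int p^\alpha q^{1-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_0^1\theta^{\alpha-1}(1-\theta)^{-\alpha}H_\theta\,d\theta\qquad(0<\alpha<1).$$
These prove (b).

*Part (c).* Let $\pi_1$ be the law of $\omega$ given $U=u$, and let $\pi_0$ be its marginal law. Apply (b) and average over $u$. ∎

*Proof of Corollary 1.* The likelihood ratio maximizes AUC, and the maximum $A$ satisfies
$$2A-1=\mathrm{TV}(p\otimes q,\,q\otimes p).$$
These two product laws have Bhattacharyya coefficient $(\int\sqrt{pq})^2$. A pair of laws with coefficient $\rho$ satisfies $1-\rho\le\mathrm{TV}\le\sqrt{1-\rho^2}$.

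Apply the upper bound to $R$. Apply the lower bound to $Z$, whose class-conditional laws have coefficient at most $\beta$ by Theorem 2(b). ∎

*Proof of Corollary 2.* The adversary can compute
$$\widehat Y_t=\frac{\langle\Delta_t,\,Z_t-g_t(0)\rangle}{\|\Delta_t\|^2}.$$
Given $(Y,\widehat Y_{<t})$, this has mean $Y$ and variance at most $s$.

Rounding $Y$ to $\frac12\pm\frac1{2\gamma}$ has variance exactly $s$. It is a binary symmetric channel with flip probability $(1-\gamma)/2$. Over $T$ rounds it has the stated sumKL, and $\beta^2=(1-\gamma^2)^T$.

Theorem 2 and Corollary 1, applied to $\widehat Y$, give both lower bounds. Releasing $g_t(0)+R_t\Delta_t$ attains the sumKL bound. ∎

*Proof of Corollary 3.* Condition on the side information. Then $\langle w_t,Z_t\rangle$ is sequentially unbiased for $\langle w_t,x_t\rangle$, with conditional second moment at most $B_t^2$. Apply Theorem 2 with $d=1$, followed by data processing. ∎

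### A.3 Proof of Theorem 3

Fix distinct $x,x'\in\mathcal X$. Put $\Delta=x-x'$ and
$$v_0=\big(\Delta^\top C(x')^{-1}\Delta\big)^{-1},\qquad v_1=\big(\Delta^\top C(x)^{-1}\Delta\big)^{-1}.$$
Then $v_0\Delta\Delta^\top\preceq C(x')$ and $v_1\Delta\Delta^\top\preceq C(x)$.

Let $\tau$ be the positive root of $\tau(1+\tau+v_0-v_1)=v_1$, and put $\sigma=\tau+v_0-v_1$. Then $\tau(1+\sigma)=v_1$ and $\sigma(1+\tau)=v_0$, so $\sigma>0$.

Let $W'$ round the inputs $x'$ and $x$ to the two points $x'-\sigma\Delta$ and $x+\tau\Delta$, and leave all other inputs unchanged. It meets the covariance bounds, and $\chi^2(W'_x\|W'_{x'})=1/v_0$.

Apply the hypothesis to $\pi=(1-\eta)\delta_{x'}+\eta\delta_x$ and $\pi'=\delta_{x'}$. The right side is finite, so $W_x\ll W_{x'}$. Divide by $\eta^2$ and let $\eta\to0$. Fatou's lemma gives
$$\chi^2(W_x\|W_{x'})\le\Delta^\top C(x')^{-1}\Delta.$$

In $L^2(W_{x'})$, the projection of $dW_x/dW_{x'}-1$ onto the affine functions is $z\mapsto\Delta^\top C(x')^{-1}(z-x')$. Its squared norm already equals this upper bound. So $dW_x/dW_{x'}$ is affine. This holds for every pair, and all the $W_x$ are mutually absolutely continuous.

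Choose affinely independent $x_0,\dots,x_d\in\mathcal X$. Let $\mathcal A$ be the space of affine functions modulo $W_{x_0}$-null sets. It has dimension $d+1$, because $C(x_0)$ is invertible. The functions $\ell_i=dW_{x_i}/dW_{x_0}$ form a basis of $\mathcal A$, since their integrals against $(1,z)$ are the independent vectors $(1,x_i)$.

Every ratio $\ell_j/\ell_i$ lies in $\mathcal A$. Thus $\ell_i^{-1}\mathcal A=\mathcal A$ by a dimension count, and so $\ell_i\mathcal A=\mathcal A$. Hence $\mathcal A$ is closed under products and contains all polynomials.

Polynomials interpolate arbitrary values at $d+2$ distinct points. The common support therefore has at most $d+1$ points. It affinely spans $\mathbb R^d$, so it is the vertex set of a simplex. Unbiasedness forces the probabilities to be the barycentric coordinates. ∎

### A.4 Proof of Theorem 4

By an affine change of coordinates in each round, assume $u_t=0$ and $\Sigma_t=I$. We need two bounds.

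**A lower bound.** Suppose $\varphi$ has second moment at most $M$ under both $p$ and $q$. Cauchy–Schwarz in (8) gives
$$\mathrm{KL}(p\|q)\ge\frac{(\mathbb E_p\varphi-\mathbb E_q\varphi)^2}{2M}.\tag{9}$$

**An upper bound.** Let $P,Q$ be supported in the ball of radius $r$, with mean difference $\Delta$. Then
$$\mathrm{KL}\big(P*\mathcal N(0,I)\,\|\,Q*\mathcal N(0,I)\big)\le\tfrac12\|\Delta\|^2+\tfrac12r^4.\tag{10}$$

To see this, observe $\xi_s=sX+B_s$, where $B$ is a Brownian motion. Let $m_P,C_P$ and $m_Q,C_Q$ be the posterior means and covariances at time $s$ under the two priors. The endpoint $\xi_1$ is sufficient. By Girsanov's theorem, the divergence in (10) therefore equals $\frac12\int_0^1\mathbb E_P\|m_P-m_Q\|^2ds$ (see [21]).

The filtering equations are $dm_P=C_P(d\xi-m_P\,ds)$ and the same with $Q$. Under $P$, the innovation $d\widetilde B=d\xi-m_P\,ds$ is Brownian. So $\delta=m_P-m_Q$ satisfies
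$$d\delta=(C_P-C_Q)\,d\widetilde B-C_Q\,\delta\,ds.$$
Both covariances are positive semidefinite with trace at most $r^2$. Itô's formula gives
$$\tfrac{d}{ds}\mathbb E_P\|\delta\|^2\le\mathbb E_P\|C_P-C_Q\|_F^2\le2r^4.$$
Since $\delta_0=\Delta$, integration proves (10).

**Replacing one round.** Take $G$ independent of $Z$ given $\omega$. Compare $(Z_{\le t},G_{>t})$ with $(Z_{<t},G_{\ge t})$. By the chain rule, it suffices to compare the conditional divergences of $Z_t$ and $G_t$ given $(Z_{<t},G_{>t})$. If this common part has infinite divergence, there is nothing to prove.

Let $P,Q$ be the two conditional laws of $x_t$, with mean difference $\Delta$. Write $r=r_t$ and $b=b_t$, so that $\|\Delta\|\le2r$. The conditional divergence of $G_t$ is bounded by (10).

The two conditional means of $Z_t$ differ by at least $\|\Delta\|-2b$. Its second moment in every unit direction is at most $1+(r+b)^2$. If $b\le r$, then (9) bounds its conditional divergence below by
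$$\frac{(\|\Delta\|-2b)_+^2}{2(1+4r^2)}\ge\tfrac12\|\Delta\|^2-4rb-8r^4.$$
If $b>r$, the right side is nonpositive, so it is still a lower bound.

Each replacement thus costs at most $9r_t^4+4r_tb_t$. Summing over $t$ proves the KL bound. The mutual information bound follows as in Theorem 2(c). ∎

**Remark (sharpness).** Let $r\le1$. Let the $x_t$ be independent fair signs times $r$ in one class, and zero in the other. Rounding to $\pm1$ has variance at most 1 and leaks nothing. With unit Gaussian noise, (9) with $\varphi(z)=z^2$ and $M=10$ gives $\mathrm{KL}(G)\ge Tr^4/20$.

### A.5 Proof of Proposition 1

Write $Z[y]$ for the $y$-th coordinate of the release. Symmetry gives $\Pr(Z[Y]\ge1)\ge1/2$. For an independent uniform label $Y'$,
$$\Pr(Z[Y']\ge1)\le\frac{\mathbb E\|Z\|^2}{K}\le\frac{1+P_1}{K}=\frac1{16}.$$
Data processing gives $I(Y;Z)\ge\frac12\log16-\log2=\log2$.

Now consider the method that releases $(K/16)\mathbf e_Y$ with probability $16/K$, and zero otherwise. It is unbiased, has noise power $P_1$, and leaks $16(\log K)/K$. Theorem 1 completes the proof. ∎
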